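# ON THE LOCAL RATE OF CONVERGENCE OF PATTERN SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the local rate of convergence of pattern search methods that accept any step giving simple decrease. Suppose the search uses finitely many directions and finitely many step-length update factors. Suppose also that it comes close enough, with a small enough step, to a minimizer near which the objective is smooth and strongly convex with condition number $\kappa$. Then the entire sequence of iterates converges R-linearly, and from the next unsuccessful iteration onward the error bound is halved every $O(\kappa^2)$ iterations. No lattice is needed, and the step length may increase. For lattice patterns in $\mathbb{R}^n$ with nonincreasing step lengths, the exponent improves to $2-2(n+2)^{-(n+2)}$. The implied constants depend on the method and on $n$, but not on the objective. For $n\ge 6$ we construct convex quadratics on which classical compass search, under every polling rule, needs $\Omega(\kappa^{2-2^{-m}})$ iterations per halving, where $m=\lfloor (n-1)/5\rfloor$. Thus $2$ is the least exponent that is valid in all dimensions.

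**Key words.** pattern search, simple decrease, local convergence analysis, R-linear convergence, condition number, Hilbert cubes

## 1. Introduction

Pattern search methods approach the problem

$$\min_{x\in\mathbb{R}^n} f(x)$$

by comparing values of $f$ at trial points whose distance from the current iterate $x_k$ is governed by a parameter $\Delta_k$. Any improvement, however small, may be accepted. Dolan, Lewis, and Torczon [2, Theorem 4.5] proved that near a nondegenerate minimizer the error is bounded by a multiple of the value of $\Delta_k$ at the last unsuccessful iteration. This gives R-linear convergence of the unsuccessful iterates. They left open how many successful iterations can intervene, and for that reason called the convergence *desultory*.

Rates for the entire sequence were later established for methods that demand a *sufficient* decrease, such as a fixed multiple of $\Delta_k^2$ [1, 7]. Here we keep simple decrease and ask how the rate depends on the condition number $\kappa$.

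We first show that, on a strongly convex function, a search with finitely many directions and update factors obtains sufficient decrease without asking for it. Individual steps may gain almost nothing. However, over a block of iterations whose length is independent of $f$, either $\Delta_k$ shrinks or $f$ falls by a definite multiple of $\Delta_k^2$. The reason is combinatorial: among sufficiently many iterates, one must lie in the convex hull of the others.

From this we derive our main result, Theorem 4.4. Near a minimizer where $f$ is smooth and strongly convex, successive unsuccessful iterations are $O(\kappa^2)$ apart, and the error bound for the entire sequence contracts by a fixed factor every $O(\kappa^2)$ iterations. The theorem dispenses with two assumptions of [2], namely the lattice and the eventual monotonicity of $\Delta_k$. When those assumptions are retained, the exponent is strictly less than $2$.

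Finally, Theorem 5.2 shows that no exponent less than $2$ works in all dimensions, even for compass search on quadratics. All of these results concern the dependence on $\kappa$ for a fixed method. The constants in our upper bounds grow extremely fast with $n$.

**Notation.** Norms are Euclidean unless marked otherwise, and $\mathcal{B}(x,r)$ is the open ball with center $x$ and radius $r$. The coordinate vectors are $e_i$, and $\mathbf{1}$ is the vector of ones. For a map $\phi$, we write $\phi^1=\phi$ and let $\phi^0$ be the identity.

## 2. Pattern search

The example to keep in mind is *compass search*. At iteration $k$ it considers the $2n$ points $x_k\pm\Delta_ke_i$. If any of them improves on $x_k$, it moves to one that does and keeps $\Delta_k$. Otherwise it stays at $x_k$ and halves $\Delta_k$. The *polling rule* decides which improving point is taken: the first in some order, the best, or one chosen at random, for instance. Both our upper and our lower bounds hold for every polling rule.

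### 2.1. Prior results

A set *positively spans* $\mathbb{R}^n$ if its nonnegative linear combinations fill $\mathbb{R}^n$. We use the following fact from [8]; see also [2, Proposition 2.1].

**Proposition 2.1.** *If a finite set $\Gamma$ of nonzero vectors positively spans $\mathbb{R}^n$, then there is $c_{2.1}>0$ such that for each $g\in\mathbb{R}^n$ some $d\in\Gamma$ satisfies $g^Td\ge c_{2.1}\|g\|\,\|d\|$.*

### 2.2. Some formal definitions

A *method* is specified by a finite positive spanning set $\mathcal{D}\subset\mathbb{R}^n\setminus\{0\}$, a number $\theta\in(0,1)$, and a nonempty finite set $\Lambda\subset[1,\infty)$. A *run* starts from $x_0\in\mathbb{R}^n$ and $\Delta_0>0$, and each of its iterations is of one of two kinds.

1. At a *successful* iteration, for some $d_k\in\mathcal{D}$ and $\lambda_k\in\Lambda$,
$$x_{k+1}=x_k+\Delta_kd_k,\qquad f(x_{k+1})<f(x_k),\qquad \Delta_{k+1}=\lambda_k\Delta_k.$$
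2. At an *unsuccessful* iteration, $f(x_k+\Delta_kd)\ge f(x_k)$ for all $d$ in some positive spanning set $\Gamma_k\subset\mathcal{D}$, and
$$x_{k+1}=x_k,\qquad \Delta_{k+1}=\theta\Delta_k.$$

Any tail of a run is again a run. The points $x_k$ at different successful iterations are distinct, since their function values differ.

The pattern search methods of [8, 12] use directions $Bc$, with $B$ nonsingular and $c$ integral, and finitely many update factors that are powers of one rational number. If the vectors $c$ are bounded, as in Hypothesis 0 of [2], these methods fit our definition. The definition itself imposes no integrality or rationality.

A *constant of the method* is a positive number determined by $\mathcal{D}$, $\theta$, and $\Lambda$. It may depend on $n$, but not on $f$ or on the run. Examples are $\lambda_*=\max\Lambda$ and the least and greatest norms $d_{\min}$ and $d_{\max}$ of vectors in $\mathcal{D}$. Since $\mathcal{D}$ has finitely many subsets, we may fix one $c_{2.1}$ that serves for every $\Gamma_k$.

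Unless $\Delta_k$ shrinks, successful iterations must be frequent.

**Lemma 2.2.** *Let $\delta_{2.2}=\log(1/\theta)/(2\log(\lambda_*/\theta))$. If $W\ge2$ and $\Delta_{k+W}\ge\theta\Delta_k$, then at least $\delta_{2.2}W$ of the iterations $k,\dots,k+W-1$ are successful.*

*Proof.* If $S$ of them are successful, then $\theta^{W/2}\le\theta\le\lambda_*^S\theta^{W-S}$. Take logarithms. □

## 3. Measuring decrease over many iterations

Our goal in this section is to bound $\sum\Delta_k^2$ when $f$ is strongly convex. We begin with two lemmas that do not involve $f$. The first finds repeated structure in a dense set of integers. It is a version of Hilbert's cube lemma [4], in the density form associated with Szemerédi [11], and its proof follows the classical pigeonhole argument.

**Lemma 3.1.** *Let $0<\delta_0\le1$, and let $\mathcal{S}$ consist of at least $\delta_0W$ out of $W$ consecutive integers. Suppose each two-element subset of $\mathcal{S}$ is assigned one of its two orderings $(s,t)$ and a color. Suppose that for each $\ell\ge1$ the pairs with $|s-t|\le\ell$ use at most $\psi(\ell)$ colors, where $\psi(\ell)\ge1$. Define*

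$$\delta_{i+1}=\frac{\delta_i}{8\,\psi(8/\delta_i)}. \tag{3.1}$$

*If $\delta_mW\ge1$, then there are colors $\chi_1,\dots,\chi_m$ and distinct elements $t(\varepsilon)\in\mathcal{S}$, $\varepsilon\in\{0,1\}^m$, with the following property. Whenever $\varepsilon_1=\dots=\varepsilon_i=0$, the pair $(t(\varepsilon),t(\varepsilon+e_i))$ is in its assigned order and has color $\chi_i$.*

*Proof.* We construct sets $\mathcal{S}=\mathcal{S}_0\supset\dots\supset\mathcal{S}_m$ with $|\mathcal{S}_i|\ge\delta_iW$. Suppose $\mathcal{S}_i$ is given and $i<m$. Then $\delta_iW\ge8$. Pair the first element of $\mathcal{S}_i$ with the second, the third with the fourth, and so on. This gives at least $\delta_iW/4$ disjoint pairs, whose gaps sum to less than $W$. Fewer than $\delta_iW/8$ of these gaps exceed $8/\delta_i$. Among the remaining pairs, at least $\delta_{i+1}W$ share a color $\chi_{i+1}$.

Write these pairs in their assigned order $(s,t)$, let $\mathcal{S}_{i+1}$ be the set of their first members, and put $\pi_{i+1}(s)=t$. Then $\pi_{i+1}$ is an injection from $\mathcal{S}_{i+1}$ into $\mathcal{S}_i\setminus\mathcal{S}_{i+1}$.

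Choose $s\in\mathcal{S}_m$ and set

$$t(\varepsilon)=\pi_1^{\varepsilon_1}\circ\dots\circ\pi_m^{\varepsilon_m}(s).$$

We have $\varepsilon_1=0$ exactly when $t(\varepsilon)\in\mathcal{S}_1$. After undoing $\pi_1^{\varepsilon_1}$ we recover $\varepsilon_2$ in the same way, and so on. Hence the $t(\varepsilon)$ are distinct. If $\varepsilon_1=\dots=\varepsilon_i=0$, then $t(\varepsilon)\in\mathcal{S}_i$ and $t(\varepsilon+e_i)=\pi_i(t(\varepsilon))$, as required. □

The second lemma shows that such structure is incompatible with convex position. For translations it is the familiar fact that a sum of $m$ linearly dependent segments has fewer than $2^m$ vertices. Because $\Delta_k$ varies, we must also allow changes of scale.

**Lemma 3.2.** *Let $\phi_i(\xi)=v_i+\beta_i\xi$, $i=1,\dots,m$, be maps of $\mathbb{R}^d$ with $0<\beta_i\le1$. Suppose either that $m=2d+2$, or that $m=d+1$ and every $\beta_i=1$. Put*

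$$p(\varepsilon)=\phi_m^{\varepsilon_m}\circ\dots\circ\phi_1^{\varepsilon_1}(0),\qquad\varepsilon\in\{0,1\}^m.$$

*Then some $p(\varepsilon)$ lies in the convex hull of $\{p(\varepsilon')\mid\varepsilon'\ne\varepsilon\}$.*

*Proof.* Suppose not. Then for each $\varepsilon$ there is a vector $g$ with $g^Tp(\varepsilon)>g^Tp(\varepsilon')$ for all $\varepsilon'\ne\varepsilon$. Put $q_0=0$ and $q_i=\phi_i^{\varepsilon_i}(q_{i-1})$. The maps applied after $\phi_i$ multiply differences by positive numbers. Changing $\varepsilon_i$ alone therefore shows that

$$g^T(\phi_i(q_{i-1})-q_{i-1})\ \text{ is positive if }\varepsilon_i=1\text{ and negative if }\varepsilon_i=0. \tag{3.2}$$

Divide the indices into $d+1$ groups: consecutive pairs if $m=2d+2$, and singletons otherwise. We claim that each group has a vector $w$ such that either sign of $g^Tw$ can be forced by choosing the entries of $\varepsilon$ in that group alone.

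If the group contains an index $i$ with $\beta_i=1$, then (3.2) shows that $w=v_i$ will do. Otherwise the group is a pair $\{i,i+1\}$, and its maps have fixed points $z_i$ and $z_{i+1}$. For $j=i,i+1$,

$$\phi_j(\xi)-\xi=(1-\beta_j)(z_j-\xi).$$

If $(\varepsilon_i,\varepsilon_{i+1})=(1,0)$, then $z_i-q_i=\beta_i(z_i-q_{i-1})$, and (3.2) gives

$$g^Tz_i>g^Tq_i>g^Tz_{i+1}.$$

If $(\varepsilon_i,\varepsilon_{i+1})=(0,1)$, then $q_i=q_{i-1}$, and (3.2) gives

$$g^Tz_i<g^Tq_i<g^Tz_{i+1}.$$

So $w=z_i-z_{i+1}$ has the claimed property.

The resulting vectors $w_1,\dots,w_{d+1}$ do not depend on $\varepsilon$, and they satisfy a nontrivial relation $\sum a_jw_j=0$. Choose $\varepsilon$ so that $g^Tw_j$ has the sign of $a_j$ whenever $a_j\neq0$. Then $0=\sum a_jg^Tw_j>0$, a contradiction. □

For the rest of this section, suppose that all iterates lie in an open convex set $\Omega$ on which $f$ is differentiable and, for some $\mu>0$,

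$$f(y)\ge f(x)+\nabla f(x)^T(y-x)+\frac\mu2\|y-x\|^2\qquad\text{for all }x,y\in\Omega. \tag{3.3}$$

If $x=\sum\omega_sy_s$ is a convex combination of points of $\Omega$, averaging (3.3) gives

$$f(x)\le\sum_s\omega_sf(y_s)-\frac\mu2\sum_s\omega_s\|y_s-x\|^2. \tag{3.4}$$

**Proposition 3.3.** *There are constants of the method $W$ and $c_{3.3}$, with $W\ge2$ an integer, for which the following holds. If the iterates lie in $\Omega$, (3.3) holds, and $\Delta_{k+W}\ge\theta\Delta_k$, then*

$$f(x_{k+W})\le f(x_k)-c_{3.3}\,\mu\Delta_k^2.$$

*Proof.* Define the *outcome* of iteration $j$ to be $(d_j,\lambda_j)$ if it is successful, and one additional symbol if it is not. There are $A=|\mathcal{D}||\Lambda|+1$ possible outcomes. Put $m=2n+2$, $\delta_0=\delta_{2.2}$, and $\psi(\ell)=4A^\ell$. Let $W=\lceil1/\delta_m\rceil$, with $\delta_m$ given by (3.1).

Let $\mathcal{S}$ be the set of successful iterations among $k,\dots,k+W-1$. By Lemma 2.2, $|\mathcal{S}|\ge\delta_0W$. For each $t$ define $G_t(\xi)=x_t+\Delta_t\xi$. Order each pair from $\mathcal{S}$ as $(s,t)$ with $\Delta_t\le\Delta_s$, breaking ties arbitrarily, and color it by the map

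$$G_s^{-1}\circ G_t(\xi)=\frac{x_t-x_s}{\Delta_s}+\frac{\Delta_t}{\Delta_s}\,\xi .$$

This map is determined by the sign of $t-s$ and the outcomes of the $|t-s|$ iterations that lead from the earlier index to the later. The pairs with $|t-s|\le\ell$ therefore use at most $2\sum_{1\le j\le\ell}A^j\le\psi(\ell)$ colors.

Lemma 3.1 supplies colors $\phi_1,\dots,\phi_m$ and distinct successful iterations $t(\varepsilon)$. Setting the entries of $\varepsilon$ one at a time, from the last to the first, we find

$$G_{t(\varepsilon)}=G_{t(0)}\circ\phi_m^{\varepsilon_m}\circ\dots\circ\phi_1^{\varepsilon_1}.$$

Thus $x_{t(\varepsilon)}=G_{t(0)}(p(\varepsilon))$. By Lemma 3.2, some $x_t$ with $t\in\mathcal{S}$ is a convex combination of points $x_s$ with $s\in\mathcal{S}\setminus\{t\}$. None of these points equals $x_t$.

For $k\le s,t\le k+W$, the vectors $(x_s-x_t)/\Delta_k$ are determined by a sequence of $W$ outcomes. They therefore belong to a finite set that depends only on the method. Let $\eta$ be the least norm of a nonzero vector in this set. By (3.4) and the monotonicity of the function values,

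$$f(x_{k+W})\le f(x_t)\le f(x_k)-\frac\mu2\eta^2\Delta_k^2.$$

Take $c_{3.3}=\eta^2/2$. □

**Theorem 3.4.** *There is a constant of the method $c_{3.4}$ for which the following holds. If the iterates lie in $\Omega$, (3.3) holds, and $f(x_j)\ge f_{\rm low}$ for all $j$, then for every $k$,*

$$\sum_{j\ge k}\Delta_j^2\le c_{3.4}\left(\Delta_k^2+\frac{f(x_k)-f_{\rm low}}{\mu}\right).$$

*Proof.* Put $D_i=\Delta_{k+iW}^2$ and $f_i=f(x_{k+iW})$. We always have $D_{i+1}\le\lambda_*^{2W}D_i$. By Proposition 3.3, either $D_{i+1}<\theta^2D_i$ or $D_i\le(f_i-f_{i+1})/(c_{3.3}\mu)$. In both cases

$$D_{i+1}\le\theta^2D_i+\frac{\lambda_*^{2W}}{c_{3.3}\mu}(f_i-f_{i+1}).$$

Summing over finitely many $i$ and passing to the limit, we obtain

$$(1-\theta^2)\sum_{i\ge0}D_i\le\Delta_k^2+\frac{\lambda_*^{2W}}{c_{3.3}\mu}\,(f(x_k)-f_{\rm low}).$$

The result follows because $\sum_{j\ge k}\Delta_j^2\le W\lambda_*^{2W}\sum_iD_i$. □

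Estimates of this form drive the complexity analysis of methods that enforce sufficient decrease; see Gratton, Royer, Vicente, and Zhang [3]. In Theorem 3.4, strong convexity and the finiteness of the method take the place of that requirement.

The finiteness of $\mathcal{D}$ cannot simply be dropped. For $f(x)=\|x\|^2$ in the plane, steps of length one in unrestricted directions can produce $\|x_k\|=1+1/(k+1)$. Every iteration is then successful, and the minimizer is never approached.

## 4. Local convergence

We now turn to the behavior of the search near a minimizer $x_*$. Our first hypothesis concerns the objective.

**Hypothesis A.** *The function $f$ is differentiable on $\mathcal{B}(x_*,r)$, $\nabla f(x_*)=0$, and there are $0<\mu\le L$ such that for all $x,y\in\mathcal{B}(x_*,r)$,*

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\frac L2\|y-x\|^2. \tag{4.1}$$

We write $\kappa=L/\mu$. Condition (4.1) holds if $f$ is twice continuously differentiable and the eigenvalues of its Hessian lie in $[\mu,L]$ on the ball, which is the setting of [2].

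The second hypothesis concerns the method. It is used only to lower the exponent of $\kappa$.

**Hypothesis B.** *We have $\mathcal{D}\subset B\mathbb{Z}^n$ for a nonsingular matrix $B$. In addition, either $\Lambda=\{1\}$, or $1/\theta$ and all members of $\Lambda$ are integer powers of one integer $\tau\ge2$.*

When Hypothesis B holds we fix $B$ and regard it as part of the method. Define

$$\alpha=\begin{cases}2-2(n+2)^{-(n+2)}&\text{if Hypothesis B holds,}\\ 2&\text{otherwise.}\end{cases} \tag{4.2}$$

We first show that the search stays near $x_*$. The argument follows Propositions 4.2 and 4.3 of [2], with one added observation: a long step cannot succeed, so increases in $\Delta_k$ need not be forbidden.

**Proposition 4.1.** *Under Hypothesis A there is $\rho>0$ for which the following holds. If*

$$\|x_K-x_*\|\le\rho\quad\text{and}\quad\Delta_K\le\rho, \tag{4.3}$$

*then $x_k$ and $x_k+\Delta_kd$ lie in $\mathcal{B}(x_*,r)$ for all $k\ge K$ and $d\in\mathcal{D}$.*

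*Proof.* Put $R=\kappa^{1/2}\rho$ and $\bar\Delta=\max\{\rho,\,2\lambda_*R/d_{\min}\}$. Choose $\rho$ so small that $R+d_{\max}\bar\Delta<r$. It suffices to show that $\|x_k-x_*\|\le R$ and $\Delta_k\le\bar\Delta$ for all $k\ge K$.

These bounds hold for $k=K$, and an unsuccessful iteration preserves them. Suppose they hold at a successful iteration $k$. Then $x_{k+1}\in\mathcal{B}(x_*,r)$, so (4.1) gives

$$\frac\mu2\|x_{k+1}-x_*\|^2\le f(x_{k+1})-f(x_*)\le f(x_K)-f(x_*)\le\frac L2\rho^2.$$

Thus $\|x_{k+1}-x_*\|\le R$. It follows that $\Delta_kd_{\min}\le\|x_{k+1}-x_k\|\le2R$, and so $\Delta_{k+1}\le\lambda_*\Delta_k\le\bar\Delta$. □

Next we record the standard estimate at an unsuccessful iteration; compare [2, Theorem 3.1] and [6, 7].

**Proposition 4.2.** *Assume Hypothesis A and (4.3), and let $c_{4.2}=d_{\max}/(2c_{2.1})$. If iteration $j\ge K$ is unsuccessful, then for all $k\ge j$,*

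$$\frac\mu2\|x_k-x_*\|^2\le f(x_k)-f(x_*)\le\frac\mu2\,(c_{4.2}\,\kappa\Delta_j)^2.$$

*Proof.* Apply Proposition 2.1 to $-\nabla f(x_j)$ to select $d\in\Gamma_j$. By (4.1),

$$0\le f(x_j+\Delta_jd)-f(x_j)\le-c_{2.1}\Delta_j\|\nabla f(x_j)\|\,\|d\|+\frac L2\Delta_j^2\|d\|^2 .$$

Hence $\|\nabla f(x_j)\|\le c_{4.2}L\Delta_j$. The lower bound in (4.1), with $x=x_j$ and $y=x_*$, gives $f(x_j)-f(x_*)\le\|\nabla f(x_j)\|^2/(2\mu)$. Since $f(x_k)\le f(x_j)$, the second inequality follows. The first is (4.1) with $x=x_*$. □

It remains to bound the time needed to reduce $\Delta_k$. For $k\ge K$, put

$$H_k=1+\frac{f(x_k)-f(x_*)}{\mu\Delta_k^2}.$$

**Proposition 4.3.** *There is a constant of the method $c_{4.3}$ for which the following holds. Assume Hypothesis A and (4.3), and let $k\ge K$. Then there is a least index $k'>k$ with $\Delta_{k'}\le\theta\Delta_k$, iteration $k'-1$ is unsuccessful, and*

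$$k'-k\le c_{4.3}H_k^{\alpha/2}.$$

*Proof.* By Proposition 4.1, Theorem 3.4 applies to the run from iteration $K$ onward, with $\Omega=\mathcal{B}(x_*,r)$ and $f_{\rm low}=f(x_*)$. Thus

$$\sum_{j\ge k}\Delta_j^2\le c_{3.4}H_k\Delta_k^2. \tag{4.4}$$

In particular $k'$ exists. Iteration $k'-1$ reduces the step length, so it is unsuccessful. Since $\Delta_j>\theta\Delta_k$ for $k\le j<k'$, we have $k'-k\le c_{3.4}H_k/\theta^2$. This proves the result with $\alpha=2$.

Now assume Hypothesis B, and let $S$ be the number of successful iterations among $k,\dots,k'-1$. If $k'-k\ge3$, Lemma 2.2 applies to the iterations $k,\dots,k'-2$. In all cases, then,

$$k'-k\le2+S/\delta_{2.2}. \tag{4.5}$$

We may assume $S\ge1$. We bound $S$ by treating the rounded value of $f$ as an extra lattice coordinate.

Set $\hat\Delta=\Delta_k$ if $\Lambda=\{1\}$, and $\hat\Delta=\theta\Delta_k$ otherwise. For $k\le j<k'$, the ratio $\Delta_j/\hat\Delta$ is a positive integer: it equals $1$ in the first case, and is a power of $\tau$ exceeding $1$ in the second. Hence $x_j=x_k+\hat\Delta By_j$ with $y_j\in\mathbb{Z}^n$ for $k\le j\le k'$. Let $\sigma$ be the least singular value of $B$, so that distinct points among these are at least $\sigma\hat\Delta$ apart. Define

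$$h=\frac\mu2\sigma^2\hat\Delta^2,\qquad z_j=\bigl(y_j,\lfloor f(x_j)/h\rfloor\bigr)\in\mathbb{Z}^{n+1}.$$

We claim that among the $z_t$ at successful iterations $t\in[k,k')$, none is a convex combination of the others. Indeed, $z_t=\sum_{s\ne t}\omega_sz_s$ would imply $x_t=\sum\omega_sx_s$ and

$$f(x_t)\ge h\lfloor f(x_t)/h\rfloor=\sum\omega_sh\lfloor f(x_s)/h\rfloor>\sum\omega_sf(x_s)-h,$$

whereas (3.4) gives $f(x_t)\le\sum\omega_sf(x_s)-h$.

Next we measure distance along the sequence $z_j$. Put

$$u_j=\sum_{i=k}^{j-1}\|z_{i+1}-z_i\|_\infty,\qquad U=u_{k'}+1.$$

Because $\Delta_i\ge\hat\Delta$ for $k\le i<k'$, we have $\|y_{i+1}-y_i\|_\infty\le(d_{\max}/\sigma)(\Delta_i/\hat\Delta)^2$. The last coordinate of $z_j$ is monotone, and its total change is at most $1+(f(x_k)-f(x_*))/h$. Using (4.4) and $\hat\Delta\ge\theta\Delta_k$, we find

$$U\le\left(2+\frac{c_{3.4}d_{\max}}{\sigma\theta^2}+\frac2{\sigma^2\theta^2}\right)H_k. \tag{4.6}$$

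The numbers $u_t$ at successful iterations are $S$ distinct elements of $\{0,\dots,U-1\}$. Order each pair of them as $(u_s,u_t)$ with $s<t$, and color it by $z_t-z_s$. Since $\|z_t-z_s\|_\infty\le u_t-u_s$, we may take $\psi(\ell)=(3\ell)^{n+1}$ and $\delta_0=S/U$ in Lemma 3.1. Then (3.1) gives

$$\frac{\delta_{i+1}}{576}=\frac{\delta_i^{n+2}}{8\cdot24^{n+3}}\ge\left(\frac{\delta_i}{576}\right)^{n+2}.$$

With $m=n+2$ and $J=(n+2)^{n+2}$, it follows that $\delta_m\ge(S/(576U))^J$.

If $\delta_mU\ge1$, Lemma 3.1 yields distinct successful iterations $t(\varepsilon)$ and vectors $v_i$ such that

$$z_{t(\varepsilon)}=z_{t(0)}+\sum_{i=1}^m\varepsilon_iv_i .$$

Lemma 3.2, applied to translations of $\mathbb{R}^{n+1}$, then contradicts the claim. Therefore $\delta_mU<1$, which gives $S<576\,U^{1-1/J}$. Since $1-1/J=\alpha/2$, the result follows from (4.5) and (4.6). □

We can now state the main result.

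**Theorem 4.4.** *Consider a method as in Section 2.2, and let $\alpha\le2$ be given by (4.2). There is a constant of the method $c_{4.4}$ for which the following holds. Let $f$ satisfy Hypothesis A, let $\rho$ be as in Proposition 4.1, and put*

$$T=c_{4.4}\,\kappa^\alpha .$$

*Suppose that $\|x_K-x_*\|\le\rho$ and $\Delta_K\le\rho$ at some iteration $K$. Then:*

1. *There is an unsuccessful iteration $j$ with $K\le j<K+c_{4.3}H_K^{\alpha/2}$.*
2. *Every unsuccessful iteration $j\ge K$ is followed by another within $T$ iterations.*
3. *For every unsuccessful iteration $j\ge K$ and all $k\ge j$,*

$$\|x_k-x_*\|\le c_{4.2}\,\kappa\,\Delta_j\,\theta^{\lfloor(k-j)/T\rfloor}. \tag{4.7}$$

*In particular, the entire sequence converges R-linearly to $x_*$, and*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\theta^{1/T}.$$

*Proof.* The first assertion is Proposition 4.3 with $k=K$.

Let $j\ge K$ be unsuccessful. Since $\Delta_{j+1}=\theta\Delta_j$ and $\kappa\ge1$, Proposition 4.2 gives

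$$H_{j+1}\le\left(1+\frac{c_{4.2}^2}{2\theta^2}\right)\kappa^2.$$

Set $c_{4.4}=c_{4.3}(1+c_{4.2}^2/(2\theta^2))$. Proposition 4.3, with $k=j+1$, provides an unsuccessful iteration $j'=k'-1$ such that

$$j<j'\le j+T,\qquad \Delta_{j'}=\Delta_{k'}/\theta\le\Delta_{j+1}=\theta\Delta_j.$$

This proves the second assertion.

Repeating the step gives, for each $i\ge0$, an unsuccessful iteration $j_i$ with $j\le j_i\le j+iT$ and $\Delta_{j_i}\le\theta^i\Delta_j$. Given $k\ge j$, take $i=\lfloor(k-j)/T\rfloor$. Then $j_i\le k$, and Proposition 4.2 at iteration $j_i$ yields (4.7). □

Theorem 4.4 contains Theorem 4.5 of [2]. Under the hypotheses of that theorem, the tail of the run is a run of a method with $\Lambda=\{1\}$ that satisfies Hypothesis B, and a pattern lying sufficiently close to $x_*$ gives (4.3). Taking $j$ to be the last unsuccessful iteration up to $k$ recovers the error bound of [2], with a constant of order $\kappa$ in place of $\kappa^{3/2}$.

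It is useful to compare our bound with what counting alone would give. Under Hypothesis B, Proposition 4.2 confines the iterates that follow an unsuccessful iteration to a ball containing $O(\kappa^n)$ points of the current lattice. The lattice argument of [12] thus already leads to an R-linear rate, with $T=O(\kappa^n)$. Theorem 4.4 shows that the exponent need not grow with $n$ and that the lattice is unnecessary.

The closest rates we know for the entire sequence are those of Dodangeh and Vicente [1] and Konečný and Richtárik [7]. Both require sufficient decrease. They build on the complexity analysis of Vicente [13], who also discusses simple decrease. We are not aware of an earlier rate for simple decrease in which the exponent of $\kappa$ is independent of the dimension.

When a decrease of $(L/2)\Delta_k^2$ is demanded, the cost of halving the error bound is $O(\kappa)$ for fixed $n$ [7, Theorem 13]. One might hope for the same under simple decrease. The next section shows that this fails for $n\ge6$.

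## 5. Examples of slow convergence

We construct quadratics on which compass search never has a choice of step. The construction is recursive: a few new variables make an existing example run repeatedly. That general idea is familiar from lower bounds for local search over binary variables [5, 9, 10], where the length of the search grows with the dimension. Here the dimension stays fixed, the objective must be convex with a controlled condition number, and the slow behavior must recur at every scale.

### 5.1. Forced paths

Let $F$ be a positive definite quadratic form on $\mathbb{R}^n$. The *neighbors* of $\xi$ are the points $\xi\pm e_i$. A sequence $\xi_0,\dots,\xi_N$, $N\ge1$, is a *forced path* with $N$ steps if:

1. For $i<N$, the point $\xi_{i+1}$ is a neighbor of $\xi_i$ with $F(\xi_{i+1})<F(\xi_i)$, and $F>F(\xi_i)$ at all other neighbors of $\xi_i$.
2. We have $F>F(\xi_N)$ at all neighbors of $\xi_N$.
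3. There is a vector $g$ with $g^T(\xi_N-\xi_i)\ge1$ for all $i<N$.

Started at $\xi_0$ with step length $1$, compass search follows the path under every polling rule and then has an unsuccessful iteration. The third condition will allow the new variables to detect the end of the path. Since $F$ is even, $-\xi_0,\dots,-\xi_N$ is also a forced path.

### 5.2. Adding five variables

**Lemma 5.1.** *There is an absolute constant $c_{5.1}>0$ for which the following holds. Let $E$ be a positive integer, let $\nu>0$, and let $F$ be a quadratic form on $\mathbb{R}^n$ with $\nu\|\xi\|^2\le F(\xi)\le E\|\xi\|^2$. Suppose $F$ has a forced path with $N$ steps and initial value at most $E$. Then there are a quadratic form $F'$ on $\mathbb{R}^{n+5}$ and a point $b'\ne0$ such that:*

1. *$F'$ has a forced path from $2b'$ to $b'$ with at least $40EN$ steps;*
2. *$F'(2b')=160000E^2$;*
3. *$\min\{\nu/2,c_{5.1}\}\|z\|^2\le F'(z)\le10^4E\|z\|^2$ for all $z$.*

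*Proof.* Write $F(\xi)=\xi^TA\xi$ with $A$ symmetric. Let the given path run from $a=\xi_0$ to $b=\xi_N$, and let $g$ be as in the definition. For $\eta>0$ put

$$v=-\frac\eta2A^{-1}g,\qquad\gamma=\eta\left(g^Tb-\frac12\right)-F(v).$$

Choose $\eta$ so small that $F(v)\le E$, $|\gamma|\le1$, and $F>F(b+v)$ at all neighbors of $b+v$. By construction,

$$F(\xi_i+v)+\gamma-F(\xi_i)=\eta\left(g^T(b-\xi_i)-\frac12\right). \tag{5.1}$$

This is positive for $i<N$ and negative for $i=N$.

*The form.* For $y\in\mathbb{R}^5$, put $t_i=y_i-y_{i+1}$ for $i\le4$, $t_5=y_5-y_1$, and

$$Q=3t_1^2+3t_2^2+5t_3^2+5t_4^2+4t_5^2,\qquad w=7y_1+3y_3.$$

Let $P=20E$, $M=400E+3-F(a)/7$, and

$$p_1=a,\qquad p_2=a+v,\qquad p_3=-b,\qquad p_4=-b-v.$$

For $(x,y)\in\mathbb{R}^n\times\mathbb{R}^5$ define

$$F'(x,y)=F(\xi)+MQ+w^2+\gamma(t_2^2+t_4^2),\qquad\xi=x+\sum_{i=1}^4t_ip_i .$$

*The path.* For an integer $q$, say that $y$ is in *state $j$ of round $q$* if $y=-q\mathbf{1}+e_1+\dots+e_j$, where $0\le j\le4$. In state $0$ we have $t=0$. In state $j\ge1$ we have $t_j=1$ and $t_5=-1$, and the other $t_i$ vanish. Each round of the path visits the following points in order.

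| state | $x$ | $\xi$ |
|---|---|---|
| 0 | $0$ | $0$ |
| 1 | $\xi_i-a$, for $i=0,\dots,N$ | $\xi_i$ |
| 2 | $b-a$ | $b+v$ |
| 3 | $b-\xi_i$, for $i=0,\dots,N$ | $-\xi_i$ |
| 4 | $0$ | $-b-v$ |

The path leaves state $j$ by adding $e_{j+1}$ to $y$. From state $4$ this leads to state $0$ of round $q-1$. We perform rounds $q=2P,\dots,P+1$ and stop in state $0$ of round $P$. The path thus runs from $2b'$ to $b'=(0,-P\mathbf{1})$ in $P(2N+5)\ge40EN$ steps, and $F'(2b')=(20P)^2=160000E^2$.

The sum of the coordinates of $y$ never decreases along the path and increases by one at the last step. This gives the third condition for a forced path. To verify the first two, we examine every coordinate move from a point of the path.

*Moves in $x$.* These change only the term $F(\xi)$. In states $0$, $2$, and $4$ they all increase it strictly. In states $1$ and $3$, the point $\xi$ is on a forced path of $F$. The next step of that path, if there is one, decreases $F'$, and all other moves in $x$ increase it.

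*Moves in $y$.* Put $s=q/P\in[1,2]$ and $(\zeta_1,\dots,\zeta_5)=(7,0,3,0,0)$. For the move $y\to y\pm e_i$, the following table lists the change in $Q$ plus $\mp s\zeta_i$.

| state | $+e_1$ | $+e_2$ | $+e_3$ | $+e_4$ | $+e_5$ | $-e_1$ | $-e_2$ | $-e_3$ | $-e_4$ | $-e_5$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 0 | $[7-7s]$ | $6$ | $8-3s$ | $10$ | $9$ | $7+7s$ | $6$ | $8+3s$ | $10$ | $9$ |
| 1 | $21-7s$ | $[0]$ | $8-3s$ | $10$ | $1$ | $[7s-7]$ | $12$ | $8+3s$ | $10$ | $17$ |
| 2 | $15-7s$ | $12$ | $2-3s$ | $10$ | $1$ | $7s-1$ | $[0]$ | $14+3s$ | $10$ | $17$ |
| 3 | $15-7s$ | $6$ | $18-3s$ | $[0]$ | $1$ | $7s-1$ | $6$ | $3s-2$ | $20$ | $17$ |
| 4 | $15-7s$ | $6$ | $8-3s$ | $20$ | $-9$ | $7s-1$ | $6$ | $8+3s$ | $[0]$ | $27$ |

The change in $F'$ differs from $400E$ times the table entry by at most $309E$. The difference has four sources.

- In the norm $F^{1/2}$, each $p_i$ and each $\xi$ on the path has length at most $2\sqrt E$. A move changes two of the $t_i$ by one each, so the new $\xi$ has length at most $6\sqrt E$. Hence $F(\xi)$ changes by at most $36E$.
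- The change in $Q$ is at most $27$ in absolute value, and $|M-400E|\le3E$. This contributes at most $81E$.
- On the path, $w=-10q+w_0$ with $0\le w_0\le10$. The change in $w^2$ is $\mp400Es\zeta_i\pm2\zeta_iw_0+\zeta_i^2$, and the last two terms contribute at most $189$.
- At most one of $t_2$ and $t_4$ changes, starting from $0$ or $1$. The term containing $\gamma$ contributes at most $3$.

Consequently, an entry of absolute value at least $1$ has the same sign as the change in $F'$. The entries for $+e_3$ in state $2$ and $+e_5$ in state $4$ are at most $-1$, and these moves are steps of the path. Every other unbracketed entry is at least $1$. The six bracketed moves remain.

- In state $0$, the move $+e_1$ changes $F'$ by exactly
$$F(a)+7M-140q+49=140(P-q)+70.$$
This is negative for $q>P$ and positive for $q=P$.
- The moves $+e_2$ in state $1$ and $+e_4$ in state $3$ leave $Q$ and $w$ unchanged. They change $F'$ by the quantity (5.1), so they decrease it when $i=N$ and increase it when $i<N$.
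- The moves $-e_2$ in state $2$ and $-e_4$ in state $4$ reverse the preceding step, so they increase $F'$.
- In state $1$, the move $-e_1$ leads to $(x,-q\mathbf{1})$. We have $F'(x,-q\mathbf{1})\ge F'(0,-q\mathbf{1})$, and the path has strictly descended from the latter point. So this move increases $F'$.

The path is therefore forced.

*The eigenvalues.* The bounds on the $p_i$ give $F(\sum t_ip_i)\le16E\|t\|^2$. Hence

$$\tfrac12F(x)-16E\|t\|^2\le F(\xi)\le2F(x)+32E\|t\|^2.$$

We also have $397E\le M\le403E$, $\|t\|^2\le4\|y\|^2$, and $w^2\le58\|y\|^2$. It follows that

$$\frac\nu2\|x\|^2+\|t\|^2+w^2\le F'(x,y)\le2E\|x\|^2+(8192E+58)\|y\|^2.$$

Finally, $t=0$ and $w=0$ together imply $y=0$, so $\|t\|^2+w^2\ge c_{5.1}\|y\|^2$ for an absolute constant $c_{5.1}>0$. □

### 5.3. How large must the exponent be?

Each application of Lemma 5.1 halves the distance from the exponent to $2$. Moreover, the new path ends at exactly half its starting point, so it repeats when the step length is halved.

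**Theorem 5.2.** *Let $n\ge6$ and $m=\lfloor(n-1)/5\rfloor$. There is $c_{5.2}>0$, depending only on $n$, and there are positive definite quadratic forms $f$ on $\mathbb{R}^n$ with arbitrarily large condition numbers $\kappa$, for which the following holds. For some $x_0\ne0$ and some integer*

$$N\ge c_{5.2}\,\kappa^{2-2^{-m}},$$

*compass search with $\Delta_0=1$, $\theta=1/2$, and $\Lambda=\{1\}$ alternates forever between $N$ successful iterations and one unsuccessful iteration, under every polling rule. Moreover,*

$$x_{j(N+1)}=2^{-j}x_0\quad\text{for all }j\ge0,\qquad\lim_{k\to\infty}\|x_k\|^{1/k}=2^{-1/(N+1)}.$$

*Proof.* Let $R$ be a positive integer. On the real line, $F_0(\xi)=\xi^2$ has the forced path $R,R-1,\dots,0$. It satisfies the assumptions of Lemma 5.1 with $N_0=R$, $E_0=R^2$, and $\nu_0=1$. The conclusions of the lemma allow it to be applied repeatedly, with

$$E_{i+1}=160000E_i^2,\qquad N_{i+1}\ge40E_iN_i,\qquad\nu_{i+1}=\min\{\nu_i/2,c_{5.1}\}.$$

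After $m$ applications we have a form in $5m+1$ variables. Add the squares of any remaining variables to obtain $f$, and keep those variables equal to zero along the path. The path is still forced, and the eigenvalue bounds still hold.

Each $E_i$ equals $R^{2^{i+1}}$ times a factor that is at least $1$ and depends only on $i$. Also, $N_{i+1}/E_{i+1}\ge N_i/(4000E_i)$. Therefore, with $C$ depending only on $m$,

$$N:=N_m\ge4000^{-m}R^{2^{m+1}-1},\qquad\kappa\le\frac{10^4E_{m-1}}{\nu_m}\le CR^{2^m}.$$

These inequalities give $N\ge c_{5.2}\kappa^{2-2^{-m}}$.

Let $x_0$ be the initial point of the path. The search reaches $x_0/2$ after $N$ successful iterations. The next iteration is unsuccessful, so $x_{N+1}=x_0/2$ and $\Delta_{N+1}=1/2$. Because $f$ is homogeneous, the comparisons now repeat at half the scale. Thus $x_{k+N+1}=x_k/2$ for all $k$. No point of the path is zero, since $f\ge f(x_0/2)>0$ along it, and the stated limit follows.

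Finally, Theorem 4.4 applies to this run and gives $N\le c_{4.4}\kappa^2$. Since $N\to\infty$ with $R$, so does $\kappa$. □

Let $\alpha_n$ be the infimum of the exponents with which assertions 2 and 3 of Theorem 4.4 hold for compass search in $\mathbb{R}^n$, with constants allowed to depend on $n$ and on the exponent. Theorems 4.4 and 5.2 show that for $n\ge6$,

$$2-2^{-\lfloor(n-1)/5\rfloor}\ \le\ \alpha_n\ \le\ 2-2(n+2)^{-(n+2)}. \tag{5.2}$$

Thus $\alpha_n<2$ for each $n$, and $\alpha_n\to2$. Already in six variables the cost per halving can be of order at least $\kappa^{3/2}$. It is paid at every scale, and neither complete polling nor a random polling order avoids it.

## 6. Conclusion

Near a minimizer where the objective is smooth and strongly convex, a simple decrease search with finitely many directions and update factors converges R-linearly along its entire sequence of iterates. After the first unsuccessful iteration in that neighborhood, each halving of the error bound costs $O(\kappa^2)$ iterations. This bounds the number of intervening successful iterations left open in [2], and the exponent $2$ is the best that holds in all dimensions.

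Two quantitative questions remain. We have not determined $\alpha_n$ within the interval (5.2). We also have no useful control of the dependence on $n$: the block length produced by the proof of Proposition 3.3 is a tower of exponentials whose height grows with the dimension.

## References

[1] M. Dodangeh and L. N. Vicente, *Worst case complexity of direct search under convexity*, Mathematical Programming, 155 (2016), pp. 307–332.

[2] E. D. Dolan, R. M. Lewis, and V. Torczon, *On the local convergence of pattern search*, SIAM Journal on Optimization, 14 (2003), pp. 567–583.

[3] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic descent*, SIAM Journal on Optimization, 25 (2015), pp. 1515–1541.

[4] D. Hilbert, *Über die Irreducibilität ganzer rationaler Functionen mit ganzzahligen Coefficienten*, Journal für die reine und angewandte Mathematik, 110 (1892), pp. 104–129.

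[5] A. Kaznatcheev and W. Volgering, *All ascents exponential from valued constraint graphs of pathwidth three*, arXiv:2601.16156, 2026.

[6] T. G. Kolda, R. M. Lewis, and V. Torczon, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Review, 45 (2003), pp. 385–482.

[7] J. Konečný and P. Richtárik, *Simple complexity analysis of simplified direct search*, arXiv:1410.0390, 2014.

[8] R. M. Lewis and V. Torczon, *Rank ordering and positive bases in pattern search algorithms*, Tech. Rep. 96–71, ICASE, NASA Langley Research Center, Hampton, Virginia, 1996.

[9] D. Papp, *On the complexity of local search in unconstrained quadratic binary optimization*, arXiv:math/0701184, 2007.

[10] A. A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM Journal on Computing, 20 (1991), pp. 56–87.

[11] E. Szemerédi, *On sets of integers containing no four elements in arithmetic progression*, Acta Mathematica Academiae Scientiarum Hungaricae, 20 (1969), pp. 89–104.

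[12] V. Torczon, *On the convergence of pattern search algorithms*, SIAM Journal on Optimization, 7 (1997), pp. 1–25.

[13] L. N. Vicente, *Worst case complexity of direct search*, EURO Journal on Computational Optimization, 1 (2013), pp. 143–153.
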